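\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hinf}[1]{\norm{#1}_{\mathcal{H}_\infty}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bigo}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\bigot}[1]{\widetilde{\mathcal{O}}\left(#1\right)}

\title{\textbf{A short proof of non-asymptotic identification\\ in linear switching control}}
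\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the identification of a partially observed linear system that is one of $N$ known candidates, by switching among $N$ controllers that may destabilize it. The main theorem of Sun and Jadbabaie (2024) bounds the time needed by $\bigot{N^2d_x+Nd_x\log(1/\delta)}+\bigo{\log(N^2/\delta)}$. We give a short, self-contained proof of this bound for their switching strategy. Its only probabilistic tools are Markov's inequality and one-dimensional Gaussian integrals, and its induction over the switches is deterministic. The final least-squares fit is taken over the candidates, because the unrestricted fit in the original algorithm cannot attain the claimed bound. We then show that filtering the outputs before the stability test makes the bound linear in $N$ and independent of the conditioning of the observability matrices.
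\end{abstract}

\section{Introduction}

System identification asks how long a dynamical system must be observed before its parameters can be determined. In switching control, the observations are collected under feedback that may be wrong for the plant. An unsuccessful trial can then leave behind a very large state, which contaminates every later trial.

We work in the setting of Sun and Jadbabaie~\cite{SJ24}. There are $N$ candidate plants and $N$ controllers, and controller $i$ stabilizes plant $i$. Plant $i$ and controller $j$ form a known closed loop $(C_i,A_i^{(j)},B_i)$, and $\cS$ is the family of these $N^2$ systems. If $\star$ is the unknown true index and controller $j$ is active, then
\begin{equation}\label{eq:system}
x_{t+1}=A_\star^{(j)}x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+\eta_t .
\end{equation}
The state, input and output have dimensions $d_x,d_u,d_y$. The initial state $x_{\rm init}\sim\cN(0,I)$, the exploratory inputs $u_t\sim\cN(0,\sigma_u^2I)$ and the noises $w_t\sim\cN(0,\sigma_w^2I)$, $\eta_t\sim\cN(0,\sigma_\eta^2I)$ are independent, with $\sigma_u,\sigma_w>0$. The learner sees $u_t$ and $y_t$.

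The strategy of~\cite{SJ24} tries the controllers in order and abandons each one when the output energy crosses a threshold. Under the first controller that survives, it waits and then fits a model by least squares. The main result \cite[Theorem~6]{SJ24} states that, with dwell times $\tau_j=\bigot{jd_x+d_x\log(1/\delta)}$, this finds $\star$ with probability $1-\delta$ within
\begin{equation}\label{eq:target}
\bigot{N^2d_x+Nd_x\log(1/\delta)}+\bigo{\log(N^2/\delta)}
\end{equation}
steps. The argument there uses a self-normalized martingale bound, the block martingale small-ball method, and the Hanson--Wright inequality, which is reapplied at every switch.

\paragraph{Contributions.}
We prove \eqref{eq:target} without those tools and without using any result of~\cite{SJ24}.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*)]
\item In Section~\ref{sec:id}, we compare the data with each candidate's simulated response. The residual of the true model is then independent of the input, so the error probability is bounded by a Gaussian integral. No sample covariance has to be controlled.
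\item In Section~\ref{sec:detect}, we analyze the energy test. The dwell times depend only on the logarithm of the thresholds, so one use of Markov's inequality controls the noise in all the tests. An unstable loop is exposed by a single noise vector acting on a single output.
\item In Section~\ref{sec:main}, we deduce the main theorem, with $N\log(1/\delta)$ in place of $Nd_x\log(1/\delta)$.
\item In Section~\ref{sec:filter}, which the main theorem does not need, we show that a filtered test works with a constant dwell time.
\end{enumerate}
Two points in~\cite{SJ24} need correction. Its unrestricted least-squares estimator fails at the claimed sample size, so we replace it (Remark~\ref{rem:ols}). Its proof also uses a lower bound on the observability matrices that does not follow from its assumptions, so we keep that constant explicit (Remark~\ref{rem:kappa}).

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\rho(A)$ for the spectral radius. A system is \emph{stable} if $\rho(A)<1$. In that case $\hinf{C,A,B}=\sup_{|z|=1}\norm{C(zI-A)^{-1}B}$ and $\hinf{C,A}=\hinf{C,A,I}$. We abbreviate $d=d_x$, $D=d_x+d_u+d_y$ and $v_t=B_\star u_t+w_t$, and fix $\delta\in(0,1)$. As in~\cite{SJ24}, asymptotic notation treats operator norms, noise levels and margins as constants, and $\widetilde{\mathcal O}$ also hides logarithms of $N$ and of the dimensions. All parameters of the algorithms are given explicitly.

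\subsection{Literature Review}
Searching through controllers in a fixed order goes back to M{\aa}rtensson~\cite{Mar85} and to Fu and Barmish~\cite{FB86}. From~\cite{SJ24} we take the two-stage strategy, the eigenvector bound on unstable growth, and the idea of bounding the state at a switch by the last $d_x$ outputs.

Sun and Jadbabaie have since obtained faster rates with different algorithms. In~\cite{SJ26a}, they estimate the initial state of each episode and subtract its effect. This detects instability with constant probability per episode, and a bandit rule then identifies the plant in $\bigo{N\log^2N}$ steps. In~\cite{SJ26b}, they test several models at once and combine the tests by exponential weights on a feedback graph. Both papers assume a lower bound on the observability matrices of the matched loops and use martingale concentration. They also give $L_2$-gain guarantees, which we do not address.

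Fitting simulated responses is the classical output-error method~\cite{Ljung}. For fully observed systems, finite-sample selection from a finite list is studied by Chatzikiriakos and Iannelli~\cite{CI24}, who use the small-ball method, and by Muehlebach, He and Jordan~\cite{MHJ25}. Averaging a pairwise Chernoff bound over a Gaussian vector, as we do, is a standard device in the analysis of fading channels~\cite{TSC98}. The filter in Section~\ref{sec:filter} is a parity relation of the kind used in fault detection~\cite{CW84}.

\section{Mathematical Preliminaries}

We need two facts about a standard Gaussian vector $\zeta$.

\begin{lemma}\label{lem:ball}
If $F\ne0$ is a matrix and $X$ is independent of $\zeta$, then $\Pr(\norm{F\zeta+X}\le r)\le r/\norm{F}$ for all $r>0$.
\end{lemma}
\begin{proof}
Condition on $X$ and project onto a top left singular vector of $F$. The result is Gaussian with standard deviation $\norm F$, so its density is at most $1/(2\norm F)$.
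\end{proof}

\begin{lemma}\label{lem:laplace}
If $\norm F\le1$, then $\EE\exp(-\norm{F\zeta}^2/2)\le\exp(-\norm F_F^2/4)$.
\end{lemma}
\begin{proof}
The expectation equals $\prod_k(1+s_k^2)^{-1/2}$, where the $s_k$ are the singular values of $F$. Now use $1+x\ge e^{x/2}$ on $[0,1]$.
\end{proof}

We also use a standard consequence of Parseval's identity. The input-to-output map of a stable system started at zero has $\ell_2$ operator norm at most $\hinf{C,A,B}$, and hence so does every finite submatrix of that map.

\section{Linear System Identification}\label{sec:id}

In this section one controller is held fixed, so we drop the superscript $(j)$.

\subsection{Problem setup}
Suppose that $A_\star$ is stable and that the trajectory starts from a fixed state $x_1$, unknown to the learner. Since the inputs are known, the learner can compute each candidate's noise-free response
\[
\hat y^{\,i}_t=\sum_{s=1}^{t-1}C_iA_i^{t-1-s}B_iu_s .
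\]
Unrolling \eqref{eq:system} gives
\begin{equation}\label{eq:unroll}
y_t=\hat y^{\,\star}_t+\Big(\sum_{s=1}^{t-1}C_\star A_\star^{t-1-s}w_s+\eta_t\Big)+C_\star A_\star^{t-1}x_1 .
\end{equation}
The last two terms do not involve the input. We measure the size of the outputs by
\[
\sigma^2=\max_{(C,A,B)\in\cS\text{ stable}}\Big\{\sigma_w^2\hinf{C,A}^2+\sigma_u^2\hinf{C,A,B}^2+\sigma_\eta^2\Big\}.
\]
This is at most the quantity $\sigma_e^2+\sigma_\eta^2$ of~\cite{SJ24} for the worst stable loop, which is the value a learner must use to choose a sample size.\footnote{The display defining $\sigma_e^2$ in~\cite{SJ24} omits the squares on the $\mathcal H_\infty$ norms. They are present in the derivation that precedes it.}

\subsection{System identification from a finite collection}
Fix a horizon $h$, and let $G_i=[C_iB_i,\,C_iA_iB_i,\,\dots,\,C_iA_i^{h-1}B_i]$. The following is the first of the three assumptions of~\cite{SJ24}.

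\begin{assumption}\label{as:sep}
There is $\gamma>0$ such that, under each controller, $\norm{G_i-G_k}\ge2\gamma$ for all $i\ne k$.
\end{assumption}

\begin{algorithm}[ht]
\caption{Least squares over the candidates}\label{alg:ls}
\begin{algorithmic}[1]
\State Input: burn-in $n$, sample size $\tau_f$, and data $(u_t,y_t)_{t\le n+\tau_f}$.
\State \Return an index $i$ minimizing $\sum_{t=n+1}^{n+\tau_f}\norm{y_t-\hat y^{\,i}_t}^2$ among those with $A_i$ stable.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:id}
Let Assumption~\ref{as:sep} hold and let $A_\star$ be stable. Suppose that
\begin{equation}\label{eq:burn}
\sum_{k\ge n}\norm{C_\star A_\star^kx_1}\le\sigma
\qquad\text{and}\qquad
\sum_{k\ge n}\norm{C_iA_i^kB_i}\le\frac\gamma2\quad\text{for every stable }A_i .
\end{equation}
Then Algorithm~\ref{alg:ls} errs with probability at most $\delta/(3N)$ when
\begin{equation}\label{eq:tauf}
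\tau_f=\Big\lceil\frac{64\sigma^2}{\sigma_u^2\gamma^2}\log\frac{6N^2}{\delta}\Big\rceil .
\end{equation}
\end{proposition}

This is the sample size claimed in \cite[Proposition~4]{SJ24}. It involves neither the dimensions nor $h$.

\begin{proof}[Proof sketch]
Given the input, a wrong candidate wins only if one scalar Gaussian is large. Bound that probability by Chernoff's method and average over the input with Lemma~\ref{lem:laplace}. Appendix~\ref{app:id} gives the full proof.
\end{proof}

\begin{remark}[The estimator has to be changed]\label{rem:ols}
Algorithm~1 of~\cite{SJ24} computes an unrestricted least-squares estimate $\hat G$ and compares it with the candidates along directions that separate them. The Gram matrix it inverts is singular whenever $\tau_f<hd_u$, and a pseudo-inverse does not help.

To see this, take $N=2$, $d_x=d_y=h=1$ and unit variances. Let $A=0$ and $C=1$ in every loop, and let $B_1=e_1^\top$ and $B_2=0$. The claimed $\tau_f$ does not depend on $d_u$. Let $Z\in\mathbb R^{\tau_f\times d_u}$ hold the regressors and $Y$ the outputs. The algorithm decides using $\hat Ge_1=Y^\top(ZZ^\top)^{-1}Ze_1$. As $d_u\to\infty$, the law of $(Y,Ze_1)$ is unchanged while $ZZ^\top/d_u\to I$. So $\hat Ge_1\to0$ in probability under both models, and one of them is misidentified with probability tending to one.
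\end{remark}

\section{Algorithm for identification in switching control}

\subsection{Instability detection}\label{sec:detect}
The other two assumptions of~\cite{SJ24} apply to every $(C,A,B)\in\cS$, with constants $\varepsilon_a,\varepsilon_c>0$.

\begin{assumption}\label{as:gap}
If $A$ is not stable, then $\rho(A)\ge1+\varepsilon_a$.
\end{assumption}
\begin{assumption}\label{as:obs}
Every eigenvector $q\in\mathbb C^{d}$ of $A$ satisfies $\norm{Cq}\ge\varepsilon_c\norm q$.
\end{assumption}

By the Hautus criterion, Assumption~\ref{as:obs} makes every loop observable. Hence
\[
\kappa:=\min\Big\{1,\ \min_{(C,A,B)\in\cS}\sigma_{\min}\big([C;CA;\dots;CA^{d-1}]\big)\Big\}>0 .
\]

\begin{remark}\label{rem:kappa}
The proof in~\cite{SJ24} bounds these singular values below by $\varepsilon_c$, citing Remark~1 of that paper. The bound can fail. For $C=(1,1)$ and $A=\mathrm{diag}(0,\theta)$ with $0<\theta<1$, we have $\varepsilon_c=1$ and $\kappa\le\theta/\sqrt2$. We therefore keep $\kappa$ as a separate constant. It enters only through $\log(1/\kappa)$.
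\end{remark}

Let $m\ge2$ be a common upper bound for $\sigma_w,\sigma_u,\sigma_\eta,1/\sigma_w,1/\varepsilon_c,1/\gamma$ and for $\norm A,\norm B,\norm C$ over $\cS$. Let $H$ be the largest $\hinf{C,A}$ over the stable loops. Define a rate $g$, a growth factor $K$ and a noise budget $W$ by
\begin{equation}\label{eq:const}
g=\min\Big\{\log(1+\varepsilon_a),\frac{\varepsilon_c}{2H}\Big\},\qquad
\beta=\frac{2m}{g},\qquad
K=\frac{\beta^{2d+3}}{\kappa},\qquad
W=\Big(\frac{KN^2D}{\delta}\Big)^2 .
\end{equation}

\begin{lemma}\label{lem:decay}
We have $g\le1/2$, so $\beta\ge4m\ge8$. Every stable loop satisfies
\begin{equation}\label{eq:decay}
\sum_{k\ge t}\norm{CA^k}\le\beta^{d+1}e^{-gt}\qquad(t\ge0).
\end{equation}
Condition \eqref{eq:burn} holds whenever $e^{gn}\ge K\max\{1,\norm{x_1}\}$.
\end{lemma}

Call the period during which controller $j$ is active \emph{phase $j$}, and restart the clock at $t=1$ in each phase. Switching decisions depend only on the past. We may therefore draw an independent sequence $(u_t,w_t,\eta_t)_{t\ge1}$ for each phase in advance, without changing the law of the run. Set
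\begin{equation}\label{eq:schedule}
R_j=K^{2j-2}W,\qquad \tau_j=\big\lceil 2g^{-1}\log(K^jW)\big\rceil .
\end{equation}
The \emph{energy test} rejects controller $j$ at the first step $T\le\tau_j$ for which
\begin{equation}\label{eq:test}
\sum_{t=1}^T\norm{y_t}^2>(KR_j)^2 ,
\end{equation}
and the next phase then starts from $x_{T+1}$. If there is no such step, the controller is accepted. This is the test of~\cite{SJ24} for a particular choice of its free parameters $M_j$ (see the end of Appendix~\ref{app:main}).

Let $L=\tau_N+d$, and let $\cE$ be the event
\[
\norm{x_{\rm init}}+\sum_{\text{all $N$ phases}}\ \sum_{t=1}^{L}\big(\norm{v_t}+\norm{\eta_t}\big)\le W .
\]

\begin{proposition}\label{prop:test}
Under Assumptions~\ref{as:gap} and~\ref{as:obs}, we have $\Pr(\cE)\ge1-\delta/3$. If phase $j$ starts from $x_1$, then:
\begin{enumerate}[label=(\alph*)]
\item a destabilizing controller is accepted with probability at most $\delta/(3N)$, whatever $x_1$ is;
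\item on $\cE$, if $\norm{x_1}\le R_j$, a stabilizing controller is accepted;
\item on $\cE$, if $\norm{x_1}\le R_j$ and the controller is rejected at step $T$, then $\norm{x_{T+1}}\le R_{j+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The bound on $\Pr(\cE)$ is Markov's inequality. Part (a) is Lemma~\ref{lem:ball}, applied to the effect of $w_1$ on $y_{\tau_j}$. Parts (b) and (c) follow from the triangle inequality. Appendix~\ref{app:test} proves the proposition and Lemma~\ref{lem:decay} in full.
\end{proof}

\subsection{Main algorithm and guarantees}\label{sec:main}

Algorithm~\ref{alg:switch} is the switching strategy of \cite[Algorithm~2]{SJ24}, with the corrected estimator in its last step.

\begin{algorithm}[ht]
\caption{Identification by switching}\label{alg:switch}
\begin{algorithmic}[1]
\State Apply the exploratory input $u_t\sim\cN(0,\sigma_u^2I)$ throughout.
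\For{$j=1,\dots,N$}
\State Run controller $j$ for $\tau_j$ steps, or until \eqref{eq:test} rejects it.
\If{controller $j$ is accepted}
\State Keep it for $\tau_1+\dots+\tau_{j-1}$ steps, and then for $\tau_f$ more.
\State \Return the output of Algorithm~\ref{alg:ls} on this phase, with $n=\tau_1+\dots+\tau_j$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sep}--\ref{as:obs} hold, and choose $\tau_f$ and $\tau_j$ by \eqref{eq:tauf} and \eqref{eq:schedule}, so that
\begin{equation}\label{eq:tauj}
\tau_j\le\frac{c}{g}\Big(j\Big(d_x\log\beta+\log\frac1\kappa\Big)+\log\frac{ND}{\delta}\Big)=\bigot{jd_x+\log(1/\delta)}
\end{equation}
for an absolute constant $c$. With probability at least $1-\delta$, Algorithm~\ref{alg:switch} returns $\star$. The number of steps it takes is at most
\[
2\sum_{j=1}^N\tau_j+\tau_f=\bigot{N^2d_x+N\log(1/\delta)}+\bigo{\log(N^2/\delta)} .
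\]
\end{theorem}

This implies \eqref{eq:target}. The asymptotic forms treat $\kappa$ as a constant, as the proof in~\cite{SJ24} does. By \eqref{eq:tauj}, they remain valid when $\kappa$ is exponentially small in $d_x$.

\begin{proof}[Proof sketch]
By Proposition~\ref{prop:test}, phase $j$ starts from a state of norm at most $R_j$, and the search stops at the first stabilizing controller. Proposition~\ref{prop:id} then applies. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\subsection{Implications for the dwell time}\label{sec:filter}

The growth of $\tau_j$ and the constant $\kappa$ both come from Proposition~\ref{prop:test}(c). We do not claim a bound free of $\kappa$ for the energy test. However, part (c) is unnecessary for a test that ignores the initial state. Such a test is built in~\cite{SJ26a} by estimating that state. The Cayley--Hamilton theorem cancels it exactly, without inverting an observability matrix.

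Define $K$, $W$ and $\tau_1$ as before, but with $\kappa$ replaced by $1$. Let $\chi_j(z)=\sum_{k=0}^dc_{jk}z^k$ be the characteristic polynomial of the matched loop $A_j^{(j)}$. The \emph{filtered strategy} runs the controllers in order, each for $\ell=\tau_1+d$ steps, and accepts the first $j$ for which
\begin{equation}\label{eq:filter}
\Big\lVert\sum_{k=0}^dc_{jk}\,y_{\tau_1+k}\Big\rVert\le KW .
\end{equation}
It then keeps that controller and applies Algorithm~\ref{alg:ls} with $n=\lceil g^{-1}\log(Km^{N\ell}W)\rceil\ge\ell$.

\begin{theorem}\label{thm:filter}
Under Assumptions~\ref{as:sep}--\ref{as:obs}, the filtered strategy returns $\star$ with probability at least $1-\delta$, within
\[
N\ell+n+\tau_f=\bigot{Nd_x+N\log(1/\delta)}+\bigo{\log(N^2/\delta)}
\]
steps. The constants do not depend on $\kappa$.
\end{theorem}

So the bound \eqref{eq:target} is attainable with $\varepsilon_c$ as the only measure of observability. The proof is in Appendix~\ref{app:filter}.

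\section{Conclusion}
The finite-time guarantee of~\cite{SJ24} follows from two observations.
\begin{enumerate}[wide,labelindent=3pt,label=\arabic*)]
\item During the search, unstable growth is exponential, so a polynomial loss in a noise estimate costs only logarithmic time.
\item During identification, subtracting the whole simulated response leaves noise that is independent of the input.
\end{enumerate}
The search uses the Gaussian assumption only through first moments and a bound on one-dimensional densities. A natural next question is how far the dimension-free identification step extends to other noise distributions.

\appendix

\section{Proof of Proposition~\ref{prop:id}}\label{app:id}

Stack \eqref{eq:unroll} over $n<t\le n+\tau_f$ as $Y=\cT_\star u+\nu+b$. Here $u$ collects the inputs, $\cT_iu$ is the response of candidate $i$, $\nu$ is centered Gaussian and independent of $u$, and $b$ is the transient. The Parseval bound and \eqref{eq:burn} give
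\[
\sigma_u\norm{\cT_i}\le\sigma\ \text{ for stable }A_i,\qquad \mathrm{Cov}(\nu)\preceq\sigma^2I,\qquad\norm b\le\sigma .
\]
Fix a stable candidate $i\ne\star$ and let $\Delta=\cT_i-\cT_\star$. Each of the $\tau_f$ block rows of $\Delta$ contains the blocks $C_iA_i^kB_i-C_\star A_\star^kB_\star$ for all $k<n$. Deleting any blocks with $k\ge n$ from $G_i-G_\star$ lowers its norm by at most $\gamma$, by \eqref{eq:burn}. So each block row has norm at least $\gamma$, and $\norm\Delta_F^2\ge\tau_f\gamma^2$.

Put $f=\Delta u$. If the algorithm returns $i$, then $\norm{\nu+b-f}^2\le\norm{\nu+b}^2$, and hence
\[
\inner\nu f\ \ge\ \tfrac12\norm f^2-\inner bf\ \ge\ \tfrac14\norm f^2-\sigma^2 .
\]
Given $u$, the left side is centered Gaussian with variance at most $\sigma^2\norm f^2$. Markov's inequality for $\exp(\inner\nu f/(4\sigma^2))$ bounds the conditional probability of this event by
\[
\exp\Big(\frac{\norm f^2}{32\sigma^2}-\frac{\norm f^2}{16\sigma^2}+\frac14\Big)\le2\exp\Big(-\frac{\norm{\Delta u}^2}{32\sigma^2}\Big).
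\]
Average over $u$ using Lemma~\ref{lem:laplace} with $F=\sigma_u\Delta/(4\sigma)$, which has norm at most $1/2$. This gives
\[
\Pr(\text{the algorithm returns }i)\le2\exp\Big(-\frac{\tau_f\sigma_u^2\gamma^2}{64\sigma^2}\Big)\le\frac{\delta}{3N^2}.
\]
Summing over $i$ finishes the proof.\qed

\section{Proofs of Lemma~\ref{lem:decay} and Proposition~\ref{prop:test}}\label{app:test}

\paragraph{Lemma~\ref{lem:decay}.}
Let $A$ be stable and let $Aq=\lambda q$ with $\norm q=1$. At a point $z$ of the unit circle nearest to $\lambda$,
\[
H\ge\norm{C(zI-A)^{-1}q}\ge\varepsilon_c/(1-|\lambda|).
\]
Thus $H\ge\varepsilon_c$, $g\le1/2$ and $\rho(A)\le1-2g$.

On the circle $|z|=1-g$ we therefore have $|\det(zI-A)|\ge g^d$. Every singular value of $zI-A$ is at most $2m$, so $\norm{(zI-A)^{-1}}\le(2m)^{d-1}g^{-d}$. Cauchy's formula $A^k=\frac1{2\pi\mathrm i}\oint z^k(zI-A)^{-1}dz$ on this circle gives $\norm{CA^k}\le\beta^d(1-g)^k$. Summing over $k\ge t$ proves \eqref{eq:decay}.

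If $e^{gn}\ge K\max\{1,\norm{x_1}\}$, the first sum in \eqref{eq:burn} is at most $\beta^{d+1}/K\le\beta^{-3}\le\sigma_w\varepsilon_c\le\sigma_wH\le\sigma$. The second is at most $m\beta^{-3}\le\gamma/2$.\qed

\paragraph{The event $\cE$.}
Since $K\le\sqrt W$ and $d+1\le\log W\le\sqrt W$, we have
\[
L\le(N+3)g^{-1}\log W\le4N\sqrt W/g .
\]
Also $\EE\norm{x_{\rm init}}\le\sqrt D$ and $\EE(\norm{v_t}+\norm{\eta_t})\le2m^2\sqrt D$. By Markov's inequality and $K\ge\beta^5$,
\[
\Pr(\cE^c)\le\frac{3m^2\sqrt D\,NL}{W}\le\frac{12m^2N^2\sqrt D}{g\sqrt W}\le\frac{12m^2\delta}{gK}\le\frac\delta3 .
\]
In the rest of this appendix, $(C,A,B)$ is the true loop in phase $j$.

\paragraph{Part (a).}
Consider the trajectory that keeps controller $j$ for all $\tau=\tau_j$ steps. Acceptance requires $\norm{y_\tau}\le KR_j$. We have $y_\tau=CA^{\tau-2}w_1+X$ with $X$ independent of $w_1$. A real matrix has the same operator norm over $\mathbb R$ and $\mathbb C$, so testing on a dominant eigenvector gives
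\[
\norm{CA^{\tau-2}}\ge\varepsilon_ce^{g(\tau-2)}\ge\varepsilon_cK^{2j}W^2/e .
\]
By Lemma~\ref{lem:ball}, the probability of acceptance is at most
\[
\frac{e\,K^{2j-1}W}{\sigma_w\varepsilon_cK^{2j}W^2}\le\frac{em^2}{KW}\le\frac1W\le\frac\delta{3N}.
\]

\paragraph{Part (b).}
While the controller is kept, $y_t=CA^{t-1}x_1+\sum_{s<t}CA^{t-1-s}v_s+\eta_t$. On $\cE$, the bound \eqref{eq:decay} gives
\begin{equation}\label{eq:l1}
\sum_{t\le L}\norm{y_t}\le\beta^{d+1}\big(\norm{x_1}+W\big).
\end{equation}
This is at most $2\beta^{d+1}R_j\le KR_j$, so \eqref{eq:test} never occurs.

\paragraph{Part (c).}
Put $R=2KR_j$. On $\cE$ we have $\norm{v_t}\le R$ for $t\le T$. Since $T$ is the first crossing, we also have $\norm{Cx_t}\le\norm{y_t}+\norm{\eta_t}\le R$ for $t<T$. Let $s=\max\{1,T-d\}$. For $0\le k\le T+1-s$,
\begin{equation}\label{eq:drift}
\norm{x_{s+k}-A^kx_s}\le(1+m+\dots+m^{k-1})R\le(m^k-1)R .
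\end{equation}
If $s>1$, then $s+k<T$ for all $k<d$, so $\norm{CA^kx_s}\le R+m(m^k-1)R\le m^{k+1}R$. Summing over $k<d$ gives $\kappa\norm{x_s}\le m^{d+1}R$. The same bound holds if $s=1$, because $\norm{x_1}\le R$. Now apply \eqref{eq:drift} with $k=T+1-s\le d+1$:
\[
\norm{x_{T+1}}\le m^{d+1}(\norm{x_s}+R)\le\frac{4m^{2d+2}}\kappa\,KR_j\le K^2R_j=R_{j+1}.
\]
This completes the proof of Proposition~\ref{prop:test}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider three bad events:
\begin{enumerate}[label=(\roman*)]
\item $\cE$ fails;
\item a destabilizing controller is accepted;
\item for some stabilizing controller $j$, phase $j$ starts with $\norm{x_1}\le R_j$, and Algorithm~\ref{alg:ls} errs on the trajectory that keeps controller $j$ regardless of the test.
\end{enumerate}
By Proposition~\ref{prop:test}, each of (i) and (ii) has probability at most $\delta/3$. For (iii), condition on the history before phase $j$. This fixes $x_1$ and leaves the law of that phase's inputs and noise unchanged. We do not condition on $\cE$ or on acceptance. Since $e^{gn}\ge e^{g\tau_j}\ge KR_j$, Lemma~\ref{lem:decay} gives \eqref{eq:burn}. Proposition~\ref{prop:id} and a union bound over $j$ show that (iii) also has probability at most $\delta/3$.

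Suppose that none of the three events occurs. Let $j_0\le\star$ be the first stabilizing controller. All earlier controllers are rejected. Since $\norm{x_{\rm init}}\le W=R_1$, Proposition~\ref{prop:test}(c) shows inductively that each phase $j\le j_0$ starts from a state of norm at most $R_j$. By Proposition~\ref{prop:test}(b), controller $j_0$ is accepted. As (iii) does not occur, the algorithm returns $\star$.

The tests and the wait each take at most $\sum_j\tau_j$ steps, and the fit takes $\tau_f$. Substituting \eqref{eq:const} into \eqref{eq:schedule} gives \eqref{eq:tauj}.\qed

\paragraph{Agreement with the original threshold.}
This check is not used in the proof above. The threshold in~\cite{SJ24} is $2M_j+10\tau_jQ\log(2N/\delta)$, where $M_j$ is an input that should bound $x_1^\top Px_1$ for every stable loop. Here $P=\sum_{k\ge0}(CA^k)^\top CA^k$, and $Q$ is the maximum of $\sigma_w^2\tr(P)+\sigma_u^2\tr(B^\top PB)+\sigma_\eta^2d_x$ over those loops.

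By \eqref{eq:decay}, $\norm P\le\beta^{2d+2}$, so $Q\le DK^2$. With $\tau_j\le4N\sqrt W/g$ and $\log(2N/\delta)\le2N/\delta$, the second term of the threshold is at most $80KW/g\le(KR_j)^2/2$. Our threshold $(KR_j)^2$ therefore corresponds to a choice $M_j\ge(KR_j)^2/4\ge\norm PR_j^2$, as required.

\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

The factor $1/\kappa$ in $K$ was used only in Proposition~\ref{prop:test}(c), so all the other estimates remain valid. The roots of $\chi_j$ lie in the unit disc. Hence $|c_{jk}|\le2^d$, and $|\chi_j(\lambda)|\ge g^d$ whenever $|\lambda|\ge e^g$. Let $r$ be the vector in \eqref{eq:filter}, and let $(C,A,B)$ be the true loop in phase $j$.

If $j=\star$, then $\chi_j(A)=0$, so $r$ does not depend on $x_1$. On $\cE$, applying \eqref{eq:l1} with $x_1=0$ gives $\norm r\le2^d\beta^{d+1}W\le KW$. So controller $\star$ is accepted if it is reached.

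If $A$ is not stable, the coefficient of $w_1$ in $r$ is $CA^{\tau_1-2}\chi_j(A)$. Testing on a dominant eigenvector shows that its norm is at least $\varepsilon_cg^dK^2W^2/e$. By Lemma~\ref{lem:ball}, controller $j$ is accepted with probability at most $em^2/(g^dKW)\le1/W\le\delta/(3N)$.

On $\cE$, every phase starts from a state of norm at most $m^{N\ell}W$. For such a state, Lemma~\ref{lem:decay} and the choice of $n$ give \eqref{eq:burn}. The three bad events of Appendix~\ref{app:main}, with $m^{N\ell}W$ in place of $R_j$, thus have total probability at most $\delta$. Outside them, a stabilizing controller is accepted and Algorithm~\ref{alg:ls} returns $\star$. The step count follows from $\ell=\bigot{d_x+\log(1/\delta)}$ and $n\le g^{-1}N\ell\log m+\tau_1$.\qed

\end{document}
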